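# A short proof, with corrected coefficients, of the error expansion for ensemble Kalman covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Furrer and Bengtsson expressed the mean squared error (MSE) of ensemble-based forecast and analysis covariance matrices in terms of the ensemble size $n$ and the forecast spectrum. This work gives a short derivation in their setting: a single update of a Gaussian ensemble, with the observation operator and the observation error covariance equal to the identity. A finite algebraic identity replaces their matrix series, and the required third moments reduce to three scalar cases. No spectral radius condition is needed, and the remainder is bounded explicitly for every $n$ and every dimension $q$. The derivation recovers their forecast formula. It shows that their third order approximation for the analysis matrix is incorrect as printed, and supplies the correct one. Their conclusion on sample size survives: if the forecast eigenvalues stay between two positive constants, the analysis MSE of the square-root filter remains bounded as $q$ grows if and only if $q^2/n$ does.

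## 1. Introduction

In numerical weather prediction, the covariance matrix of the forecast is too large to be propagated directly. The ensemble Kalman filter (enKf) [3,5] and its square-root variants [10] replace it by the sample covariance of a modest number of model runs. The resulting sampling error passes through a matrix inverse into the analysis, and one would like to know how large it is when it arrives.

Furrer and Bengtsson [6] addressed this question for one update step. Their main result has two parts: an exact formula for the MSE of the forecast covariance [6, Eq. (12)], and a third order approximation for the MSE of the propagated analysis covariance [6, Proposition 6]. From these they concluded that, for a slowly decaying spectrum, the ensemble size must grow like the square of the dimension. Their proof computes uncentered moments of the sample covariance from the fifteen pairings of six Gaussian variables. It inserts these into a matrix series that converges only for some samples, and then cancels the terms of low order.

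Later work has developed most of the tools used below. Sacher and Bartello [9] study the mean analysis covariance by expanding in the sampling noise. Kwiatkowski and Mandel [8, Eq. (4.1)] use the resolvent identity to prove convergence of square-root filters. Del Moral, Nasri and Rémillard [4, Section 3.3] iterate such an identity to obtain second order decompositions with exact remainders. Al-Ghattas and Sanz-Alonso [1] give non-asymptotic upper bounds in terms of an effective dimension. Centered Wishart moments of all orders are written as sums over partitions by Bishop, Del Moral and Niclas [2, Theorem 1.1], with the individual terms left to Isserlis' theorem. We know of no second derivation of the expansion in [6].

Our proof rests on two choices. First, we rotate and center the sample covariance before taking any expectation. Its second and third moments are then those of a single ensemble member divided by $n$ and $n^2$, and there is nothing to cancel. Second, we stop the expansion of the inverse after finitely many steps, which gives an identity valid for every sample. Both devices are standard. The contribution is that together they give the whole result in about a page, with an error bound.

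One qualification is essential. Proposition 6 of [6] is false as printed, because its series treats noncommuting matrices as commuting and one numerical coefficient is wrong. We prove the corrected statement, under weaker hypotheses, and identify the discrepancy exactly. The results of [6] on tapering and inflation are not considered.

Section 2 fixes the setting and works through a scalar example. Section 3 states the main result (Propositions 1 and 2), compares it with [6], and draws the consequences for ensemble size. Section 4 is a brief discussion. All proofs are in the Appendix.

## 2. Background and problem formulation

### 2.1. The update step

Let $P$ be a $q\times q$ positive semidefinite forecast covariance matrix. As in [6, Proposition 6], the observation operator and the observation error covariance both equal $I$. With $D=(I+P)^{-1}$, the Kalman gain and the analysis covariance are
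$$K=PD=I-D,\qquad P^a=(I-K)P=I-D .$$

### 2.2. Ensemble approximations

Let $x_1,\dots,x_n$ be independent $\mathcal N_q(0,P)$ forecast deviations, and put
$$\hat P=\frac1n\sum_{\nu=1}^n x_\nu x_\nu',\qquad \Delta=\hat P-P,\qquad G=(I+\hat P)^{-1}.$$
If the mean is estimated from $n+1$ members and the divisor $n$ is used, an orthogonal transformation of the members reduces the problem to this one.

The sample gain is $\hat K=I-G$. A square-root filter returns the propagated analysis covariance
$$\hat P^a=(I-\hat K)\hat P=I-G .$$
Hence $\hat P^a-P^a=D-G$. Since $P$ and $\hat P$ are positive semidefinite, both $D$ and $G$ lie between $0$ and $I$.

The enKf with perturbed observations instead produces the deviations $u_\nu=Gx_\nu+\hat K\varepsilon_\nu$, where the $\varepsilon_\nu$ are independent $\mathcal N_q(0,I)$ vectors, independent of the forecast. Its analysis covariance is $\tilde P^a=n^{-1}\sum_\nu u_\nu u_\nu'$.

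### 2.3. A scalar example

Take $q=1$ and $P=1$, so that $D=1/2$ and $G=1/(2+\Delta)$. For every sample,
$$(G-D)^2=\frac{\Delta^2}{16}-\frac{\Delta^3}{16}+\frac{\Delta^4(G+G^2)}{16}.$$
The first two terms have expectations $1/(8n)$ and $-1/(2n^2)$. The last term still contains the random inverse, but $0\le G\le1$ places it between $0$ and $\Delta^4/8$. Thus it does not matter whether a power series in $\Delta$ converges. The matrix argument is the same, provided the factors are kept in order.

## 3. Sampling error of the covariance matrices

### 3.1. Error measures and notation

With $\|A\|^2=\operatorname{tr}(A'A)$, we study
$$M^f=\mathrm E\|\hat P-P\|^2,\qquad M^a=\mathrm E\|\hat P^a-P^a\|^2 .$$
Let $\lambda_1,\dots,\lambda_q\ge0$ be the eigenvalues of $P$. We write
$$d_i=\frac1{1+\lambda_i},\qquad \tau_1=\sum_i\lambda_i,\qquad \tau_2=\sum_i\lambda_i^2,$$
and $\delta_{ij}$ for the Kronecker delta. The assumptions of Section 2 are in force throughout.

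### 3.2. The forecast matrix

**Proposition 1** ([6, Eq. (12)]). *For all $n,q\ge1$,*
$$M^f=\frac{\tau_2+\tau_1^2}{n}.$$

In particular, if $\operatorname{tr}P=q$, then $(q^2+q)/n\le M^f\le 2q^2/n$. Only moments up to order four enter the proof. As noted in [6], the formula therefore holds for any centered independent ensemble whose moments up to that order are the Gaussian ones.

### 3.3. The analysis matrix

**Proposition 2.** *Define*
$$T_2=\sum_i\lambda_i^2d_i^4+\sum_{i,j}\lambda_i\lambda_j\,d_i^2d_j^2,$$
$$T_3=4\sum_i\lambda_i^3d_i^5+\sum_{i,j}\lambda_i^2\lambda_j\,\big(d_i^4d_j+2d_i^3d_j^2\big)+\sum_{i,j,\ell}\lambda_i\lambda_j\lambda_\ell\,d_i^2d_j^2d_\ell .$$
*The Taylor expansion of $\|\hat P^a-P^a\|^2$ in $\Delta$ begins with terms of degrees two and three, whose expectations are $T_2/n$ and $-2T_3/n^2$. Moreover, for all $n,q\ge1$,*
$$M^a=\frac{T_2}{n}-\frac{2T_3}{n^2}+\mathcal R,\qquad 
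|\mathcal R|\le\frac{1080\,\tau_1^2\tau_2}{n^2}+\frac{3\tau_1^4}{n^3}. \tag{1}$$

For fixed $P$, the second order approximation $T_2/n$ thus has error $O(n^{-2})$. Furrer and Bengtsson conjectured that adding the third order term would reduce the error to $O(n^{-3})$. This does not happen, because the term of degree four is also of order $n^{-2}$. The following supplement gives the missing contribution.

**Corollary 3.** *Let $s_{ij}=(1+\delta_{ij})\lambda_i\lambda_j$ and*
$$T_4=\sum_{i,j,\ell}s_{ij}s_{i\ell}\big(4d_i^3d_j^2d_\ell+d_i^4d_jd_\ell+d_i^2d_j^2d_\ell^2\big)+\sum_{i,j}s_{ij}^2\big(2d_i^3d_j^3+d_i^4d_j^2\big).$$
*For fixed $P$ and $n\to\infty$,*
$$M^a=\frac{T_2}{n}+\frac{T_4-2T_3}{n^2}+O(n^{-3}).$$

Note that $T_4>0$ whenever $P\ne0$.

### 3.4. Comparison with the printed formulas

The terms of degrees two and three in Proposition 2 are built from
$$\operatorname{tr}(D^2\Delta D^2\Delta)\quad\text{and}\quad\operatorname{tr}(D^2\Delta D^2\Delta D\Delta).$$
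Lemma 9 of [6], which is valid for commuting matrices, leads instead to
$$\operatorname{tr}(D^3\Delta D\Delta)\quad\text{and}\quad\operatorname{tr}(D^3\Delta D\Delta D\Delta).$$
Lemma 7 below evaluates this second pair as well: one replaces the weights $d_i^2d_j^2$ and $d_i^2d_j^2d_\ell$ in (10) by $d_i^3d_j$ and $d_i^3d_jd_\ell$. The outcome is exactly [6, Eqs. (14) and (15)], except that the first sum in their (15) acquires a factor $4$.

The order of the factors already matters in the leading term. The coefficient of $1/n$ printed in [6] is
$$T_2^{\rm FB}=\sum_i\lambda_i^2d_i^4+\sum_{i,j}\lambda_i\lambda_j\,d_i^3d_j,$$
and symmetrizing in $i$ and $j$ gives
$$T_2^{\rm FB}-T_2=\frac12\sum_{i,j}\lambda_i\lambda_j\,d_id_j\,(d_i-d_j)^2 .$$
By (1), $nM^a\to T_2$. The printed coefficient is therefore correct if and only if all nonzero eigenvalues coincide. For the spectrum $(1,3)$, it equals $80/256$, while the true value is $74/256$.

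The hypothesis in [6] that $\Delta D$ has spectral radius below one does not change this. By Markov's inequality and (4) below, it fails with probability at most $\mathrm E\operatorname{tr}\Delta^4=O(n^{-2})$. The squared error never exceeds $q$, so conditioning on the hypothesis alters the MSE by only $O(n^{-2})$.

The missing factor $4$ is visible in the example of Section 2.3. There the third order term is $-1/(2n^2)$, whereas [6, Eq. (15)] gives $-5/(16n^2)$. The full coefficient of $n^{-2}$, by Corollary 3, is $1/16$.

### 3.5. Required ensemble size

The two limiting spectra in [6, Table 1] each have a single nonzero eigenvalue, up to multiplicity. Their leading terms are thus unaffected by the correction, and the stated orders of the errors can be proved.

**Corollary 4.** *The following hold with absolute implied constants.*

(a) *If $P=I$, then for all $n,q\ge1$,*
$$M^a=\frac{q^2+q}{16n}+O(q^3n^{-2}).$$

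(b) *If $\lambda_1=q$ and all other eigenvalues vanish, then for all $q\ge1$ and $n\ge5$,*
$$M^a=\frac{2q^2}{(q+1)^4n}+O(q^{-2}n^{-2}).$$
*For $n\le4$ this estimate fails as $q\to\infty$.*

Part (a) is informative only when $n$ is large compared with $q$. The next statement covers all ensemble sizes.

**Corollary 5.** *Suppose $0<\alpha\le\lambda_i\le\beta$ for all $i$. There are constants $c,C>0$, depending only on $\alpha$ and $\beta$, such that for all $n,q\ge1$,*
$$c\min(q,\,q^2/n)\le M^a\le C\min(q,\,q^2/n).$$
*Hence $M^a$ stays bounded as $q\to\infty$ if and only if $q^2/n$ stays bounded.*

The lower bound carries over to the enKf with perturbed observations, by the following decomposition.

**Proposition 6** ([6, Corollary 5]). $\ \mathrm E\|\tilde P^a-P^a\|^2=M^a+\mathrm E\|\tilde P^a-\hat P^a\|^2$.

## 4. Summary and discussion

For a Gaussian ensemble with identity observation operator and identity noise covariance, the error formulas follow from one moment lemma and the identity (8). The remainder in that identity contains the random inverse only as a factor of spectral norm at most one. This is why no convergence condition appears.

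The same algebra explains the underestimation of the analysis spread. By (7), $\mathrm E\hat P^a=P^a-\mathrm E(D\Delta G\Delta D)$, and the subtracted matrix is positive semidefinite, and nonzero if $P\neq0$. In the present setting this recovers [6, Corollaries 2 and 3]; see also [4, Theorem 2.1].

We have not optimized the constants in (1). That bound is also wasteful when some eigenvalues are very large, which is why Corollary 4(b) uses the remainder directly.

## Appendix

We give one lemma and then prove the statements in the order in which they appear. The main result needs only the lemma and the first two proofs.

The norm $\|\cdot\|$ is orthogonally invariant, so we may assume $P=\operatorname{diag}(\lambda_i)$ and $D=\operatorname{diag}(d_i)$. Then
$$\Delta_{ij}=\sqrt{\lambda_i\lambda_j}\;W_{ij},\qquad W_{ij}=\frac1n\sum_{\nu=1}^n\big(g_{i\nu}g_{j\nu}-\delta_{ij}\big),$$
where the $g_{i\nu}$ are independent standard normal variables.

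**Lemma 7.** *For all indices $i,j,\ell$,*
$$\mathrm E\,\Delta_{ij}^2=\frac{\lambda_i\lambda_j}{n}(1+\delta_{ij}), \tag{2}$$
$$\mathrm E\,\Delta_{ij}\Delta_{j\ell}\Delta_{\ell i}=\frac{\lambda_i\lambda_j\lambda_\ell}{n^2}(1+\delta_{ij})(1+\delta_{j\ell})(1+\delta_{\ell i}). \tag{3}$$
*Furthermore,*
$$\mathrm E\operatorname{tr}\Delta^4\le\frac{360\,\tau_1^2\tau_2}{n^2}+\frac{\tau_1^4}{n^3}. \tag{4}$$

**Proof.** The matrix $W$ is the average of $n$ independent copies of the centered matrix with entries $Y_{ij}=g_ig_j-\delta_{ij}$. When a product of entries of $W$ is expanded, any term in which some copy occurs exactly once has mean zero. With two or three factors, only the $n$ terms that use a single copy remain.

For (2), note that $\mathrm EY_{ij}^2=1+\delta_{ij}$. For (3), there are three cases up to symmetry:
$$\mathrm E\,Y_{ij}Y_{j\ell}Y_{\ell i}=\begin{cases}\mathrm E\,g_i^2g_j^2g_\ell^2=1,& i,j,\ell\text{ distinct},\\ \mathrm E\,(g_i^2-1)g_i^2g_\ell^2=2,& i=j\ne\ell,\\ \mathrm E\,(g_i^2-1)^3=8,& i=j=\ell.\end{cases}$$

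For (4), write
$$\operatorname{tr}\Delta^4=\sum_{i,j,k,\ell}\lambda_i\lambda_j\lambda_k\lambda_\ell\,W_{ij}W_{jk}W_{k\ell}W_{\ell i}.$$
If the four indices are distinct, adjacent factors share a row of $(g_{i\nu})$ that occurs nowhere else, so they must use the same copy. The product of the $W$'s then has mean $n^{-3}$, and these terms contribute at most $\tau_1^4/n^3$.

The weights $\lambda_i\lambda_j\lambda_k\lambda_\ell$ of the other terms add up to at most $\binom42\tau_1^2\tau_2$. Since $\mathrm EY_{ij}^4$ is $9$ or $60$,
$$\mathrm EW_{ij}^4=\frac{\mathrm EY_{ij}^4+3(n-1)(\mathrm EY_{ij}^2)^2}{n^3}\le\frac{60}{n^2}. \tag{5}$$
By Hölder's inequality, $60/n^2$ also bounds the mean of any product of four entries of $W$. This gives (4). $\square$

**Proof of Proposition 1.** Sum (2) over $i$ and $j$. $\square$

**Proof of Proposition 2.** Since $G^{-1}-D^{-1}=\Delta$, we have the resolvent identity
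$$G=D-D\Delta G=D-G\Delta D. \tag{6}$$
Put $Q=D\Delta G\Delta D$. Substituting (6) into itself, and then into $Q$, gives
$$G-D=-D\Delta D+Q,\qquad Q=D\Delta D\Delta D-D\Delta D\Delta G\Delta D. \tag{7}$$
Square the first equation, use the second in the cross term, and take traces:
$$\|G-D\|^2=\operatorname{tr}(D^2\Delta D^2\Delta)-2\operatorname{tr}(D^2\Delta D^2\Delta D\Delta)+r, \tag{8}$$
where
$$r=2\operatorname{tr}(D^2\Delta D^2\Delta D\Delta G\Delta)+\operatorname{tr}(D^2\Delta G\Delta D^2\Delta G\Delta). \tag{9}$$

Because $D$ is diagonal, the two traces in (8) are
$$\sum_{i,j}d_i^2d_j^2\,\Delta_{ij}^2\qquad\text{and}\qquad\sum_{i,j,\ell}d_i^2d_j^2d_\ell\,\Delta_{ij}\Delta_{j\ell}\Delta_{\ell i}. \tag{10}$$
By (2) and (3), their means are $T_2/n$ and $T_3/n^2$. For the second, note that the product in (3) equals $1+\delta_{ij}+\delta_{j\ell}+\delta_{\ell i}+4\delta_{ij}\delta_{j\ell}$.

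It remains to bound $r$. Both traces in (9) have the form $\operatorname{tr}(C_1\Delta C_2\Delta C_3\Delta C_4\Delta)$, with each $C_m$ symmetric and between $0$ and $I$. By the Cauchy–Schwarz inequality, such a trace is at most $\|\Delta C_2\Delta\|\,\|\Delta C_4\Delta\|$ in absolute value. In an eigenbasis of $\Delta$, with eigenvalues $t_i$, the rows of any such matrix $(c_{ij})$ have length at most one, so
$$\|\Delta C_m\Delta\|^2=\sum_{i,j}t_i^2t_j^2c_{ij}^2\le\sum_{i,j}\frac{t_i^4+t_j^4}{2}\,c_{ij}^2\le\operatorname{tr}\Delta^4 .$$
Hence $|r|\le3\operatorname{tr}\Delta^4$. This identifies the first two terms of (8) as the Taylor terms, and (4) gives (1) with $\mathcal R=\mathrm Er$. $\square$

**Proof of Corollary 3.** Insert $G=D-D\Delta D+D\Delta G\Delta D$ into (9). Then $r=r_4+r_5+r_6$, where
$$r_4=2\operatorname{tr}(D^2\Delta D^2\Delta D\Delta D\Delta)+\operatorname{tr}(D^2\Delta D\Delta D^2\Delta D\Delta),$$
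$r_5$ is a homogeneous polynomial of degree five in the entries of $\Delta$, and $r_6=O(\|\Delta\|^6+\|\Delta\|^8)$.

In a product of $m$ entries of $W$, a term with nonzero mean uses at most $\lfloor m/2\rfloor$ different copies. The mean of the product is therefore $O(n^{-\lceil m/2\rceil})$, and $\mathrm Er=\mathrm Er_4+O(n^{-3})$.

For $m=4$, the leading terms use two copies twice each. Since $\mathrm EY_{ij}Y_{k\ell}=\delta_{ik}\delta_{j\ell}+\delta_{i\ell}\delta_{jk}$, the three pairings give
$$n^2\,\mathrm E\,\Delta_{ij}\Delta_{jk}\Delta_{k\ell}\Delta_{\ell i}=\delta_{ik}s_{ij}s_{i\ell}+\delta_{j\ell}s_{ji}s_{jk}+\delta_{ik}\delta_{j\ell}s_{ij}^2+O(1/n).$$
Summing against the weights $2d_i^2d_j^2d_kd_\ell+d_i^2d_jd_k^2d_\ell$ of $r_4$ yields $T_4+O(1/n)$. $\square$

**Proof of Corollary 4.** (a) Here $T_2=(q^2+q)/16$ and $T_3=(q^3+3q^2+4q)/32$. For $q\le n$, apply (1). For $q>n$, both $M^a\le q$ and $T_2/n$ are at most $q^3/n^2$.

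(b) Only the first coordinate contributes, so all matrices may be treated as scalars. We have $\Delta=q(z-1)$ with $z\sim\chi_n^2/n$. Also $T_2=2q^2/(q+1)^4$ and $T_3\le8/q^2$. Using $D\le1/q$ and $G\le1/(qz)$ in (9),
$$0\le r\le q^{-2}(z-1)^4\big(2z^{-1}+z^{-2}\big)\le q^{-2}(z-1)^4\big(1+2z^{-2}\big).$$
By (5), $\mathrm E(z-1)^4\le60/n^2$. For $n\ge5$, the moments $\mathrm Ez^2=1+2/n$, $\mathrm Ez^{-1}=n/(n-2)$ and $\mathrm Ez^{-2}=n^2/((n-2)(n-4))$ give
$$\mathrm E\,\frac{(z-1)^4}{z^2}=\frac{12n+16}{n(n-2)(n-4)}=O(n^{-2}).$$
Thus $\mathcal R=O(q^{-2}n^{-2})$.

Finally, $q^2(G-D)^2\to(z^{-1}-1)^2$ as $q\to\infty$. For $n\le4$ the limit has infinite mean, so $q^2M^a\to\infty$ by Fatou's lemma. $\square$

**Proof of Corollary 5.** By (6), $\|G-D\|\le\|\Delta\|$, so $M^a\le M^f\le2\beta^2q^2/n$. Also $M^a\le q$. This proves the upper bound.

For the lower bound, first let $q>2n$. We use the familiar rank deficiency of the ensemble (cf. [7]). The kernel of $\hat P$ contains $q-n$ orthonormal vectors $v$, and each satisfies $v'(G-D)v=1-v'Dv\ge\alpha/(1+\alpha)$. Therefore
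$$M^a\ge\frac q2\Big(\frac{\alpha}{1+\alpha}\Big)^2 .$$

Now let $q\le2n$. Since $\Delta=(I+P)(D-G)(I+P+\Delta)$,
$$\|\Delta\|^2=\operatorname{tr}\big((D-G)(I+P+\Delta)\Delta(I+P)\big)\le(1+\beta)\,\|D-G\|\,\big((1+\beta)\|\Delta\|+\|\Delta^2\|\big).$$
From (4) and $M^f\ge\tau_1^2/n$ we get $\mathrm E\|\Delta^2\|^2\le724\,\beta^2M^f\le(27\beta)^2M^f$. Taking expectations above and applying the Cauchy–Schwarz inequality gives $M^f\le(1+\beta)(1+28\beta)\sqrt{M^aM^f}$. Hence
$$M^a\ge\frac{\alpha^2}{(1+\beta)^2(1+28\beta)^2}\cdot\frac{q^2}{n}.\qquad\square$$

**Proof of Proposition 6.** As in [6], we use the independence of the perturbations and the forecast. Since $G\hat P=\hat K$, the conditional mean of $\tilde P^a$ given $x_1,\dots,x_n$ is
$$G\hat PG+\hat K^2=\hat K(G+\hat K)=\hat K=\hat P^a .$$
The cross term in the square of $(\tilde P^a-\hat P^a)+(\hat P^a-P^a)$ therefore has mean zero. $\square$
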